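\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwParams}{Parameters}
\SetKwInput{KwInit}{Initialize}
\SetKwInput{KwOutput}{Output}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
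\newcommand{\Hy}{\mathbb{H}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\title{An Optimal Riemannian Inertial Gradient Method\\ with Cubic Momentum Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the RIAG-R method of Jolaoso, Ndlovu and Aphane, the inertial coefficient is a function of the length of the last step. We ask how much is lost by restricting a Riemannian method to this form, and show that the loss is at most a constant factor. Let $f$ be geodesically convex with $L$-Lipschitz gradient on a complete manifold of sectional curvature at least $-\kappa^2$. Let a minimizer lie within distance $R$ of the start, and put $\zeta=1+\kappa R$. With the coefficient $\tau^2/(\tau^2+d(x_n,x_{n-1})^2)$ and an explicit length $\tau$, the error after $N$ gradient evaluations is $O(LR^2\min\{1/N,\zeta/N^2\})$. No projection, vector transport or boundedness assumption is needed. We then prove a matching lower bound for all deterministic first-order methods, by lifting a Euclidean quadratic to hyperbolic space. The complexity of reaching a small error $\varepsilon$ is therefore $\Theta(\sqrt{\zeta LR^2/\varepsilon})$. For $m$-strongly convex functions it is $\Theta\bigl(\sqrt{L/m}\,(\sqrt\zeta+\log(mR^2/\varepsilon))\bigr)$. This confirms the smooth cases of a conjecture of Criscitiello and Boumal.
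\end{abstract}

\section{Introduction}\label{sec:intro}

Karcher means, robust covariance estimation and operator scaling all become convex problems once the search space is given a suitable Riemannian metric. The resulting manifolds have negative curvature, and the known global guarantees for accelerated methods deteriorate with it. If the sectional curvature is at least $-\kappa^2$ and a minimizer lies within distance $R$ of the starting point, the deterioration is measured by
\[
\zeta\coloneqq1+\kappa R .
\]
The constant $\kappa R\coth(\kappa R)$, often used instead, lies between $\zeta/2$ and $\zeta$.

The cheapest way to give Riemannian gradient descent (RGD) momentum is to prolong the last step along its geodesic before evaluating the gradient:
\begin{equation}\label{eq:scheme}
w_n=\exp_{x_n}\bigl(-\mu_n\log_{x_n}(x_{n-1})\bigr),\qquad
x_{n+1}=\exp_{w_n}\bigl(-\alpha_n\grad f(w_n)\bigr).
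\end{equation}
The RIAG-R method of Jolaoso, Ndlovu and Aphane \cite{jna} has this form. It takes $\mu_n=\mu\min\{1,d(x_n,x_{n-1})\}$ with $\mu<1$, uses an AdaGrad step-size, and drops the momentum when it points uphill. Its authors prove stationarity guarantees and do not offer it as a rival to accelerated methods. Indeed, with this coefficient the worst-case error on convex problems is no better than order $1/N$ (Remark~\ref{rem:riagr}).

The unusual feature of RIAG-R is that its coefficient is driven by a \emph{length}, whereas Nesterov's is driven by the iteration counter. Curvature also acts through lengths: long steps are distorted and short ones are not. A rule of this kind may therefore suit curved spaces particularly well, and we ask:
\begin{quote}
\emph{If $\mu_n$ may be any function of the length of the last step, how far is the iteration \eqref{eq:scheme} from the best possible first-order method on a curved space?}
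\end{quote}

We show that it is within a constant factor. The coefficient that achieves this decreases with the step length:
\[
\mu_n=\frac{\tau^2}{\tau^2+d(x_n,x_{n-1})^2}.
\]
A short step of length $v$ loses about $v^3/\tau^2$ when it is prolonged, so we call the method RIAG-C, for cubic damping. It does not use the restart test. The performance of the best possible method was itself unknown, so the answer requires a new lower bound as well as an upper bound.

\subsection{Relation to existing complexity bounds}

Zhang and Sra \cite{zs} gave global rates for geodesically convex problems. Mart\'inez-Rubio, Roux and Pokutta \cite{mrp} bounded the iterates of RGD, which earlier analyses had mostly assumed to be bounded. Acceleration was studied in continuous time in \cite{aobl}, and Ahn and Sra \cite{as} showed that the Euclidean accelerated rate is eventually recovered on strongly convex problems.

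Kim and Yang \cite{ky} obtained the complexity $O(\zeta\sqrt{LR^2/\varepsilon})$, assuming that the iterates stay in a prescribed ball. Criscitiello and Boumal \cite[Table~1]{cb23} observed that on hyperbolic space, under the same assumption, this can be improved to $\tilde O(\sqrt{\zeta LR^2/\varepsilon})$. A tilde hides logarithmic factors. The assumption was removed in \cite{mp} by inexact proximal steps over balls, and the geometric constants of that approach were reduced in \cite{mrcp}. Both methods have inner loops and logarithmic factors. Zhou \cite{zhou} recently gave region-preserving accelerated methods whose step-sizes are restricted by curvature constants.

Hamilton and Moitra \cite{hm} and Criscitiello and Boumal \cite{cb22} proved that $\tilde\Omega(\zeta)$ queries are necessary on hyperbolic space. The best lower bounds we know are those of \cite{cb23}, namely $\tilde\Omega(\zeta+\zeta^{-1}\sqrt{LR^2/\varepsilon})$ in the convex case and $\tilde\Omega(\zeta+\sqrt{L/m})$ in the strongly convex case. That paper conjectures that the multiplicative bounds $\sqrt{\zeta LR^2/\varepsilon}$ and $\sqrt{\zeta L/m}$ are the true ones.

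Several of our ingredients are known in Euclidean space. Friction proportional to a power of the speed is studied by Attouch, Bo\c t and Csetnek \cite{abc}, and cubic friction is used for optimization in \cite{kls}. Lemma~\ref{lem:energy} adapts the basic inequality of Beck and Teboulle \cite{bt}, and Lemma~\ref{lem:radial} adapts the distance recursion of Alvarez and Attouch \cite{aa}. Lemma~\ref{lem:chain} is the classical quadratic lower bound \cite{ny,nesterov}. Scheduled restarts and regularization are the standard ways to pass between the convex and strongly convex cases.

\subsection{Main contributions}

\begin{enumerate}[leftmargin=2em,itemsep=4pt]
\item \textbf{An accelerated rate for the plain inertial iteration.}
On every complete manifold of curvature at least $-\kappa^2$, RIAG-C has error $O(LR^2\min\{1/N,\zeta/N^2\})$ after $N$ gradient evaluations (Theorem~\ref{thm:upper}). The bound has no logarithmic factor. It needs neither an upper curvature bound nor an assumption on the iterates.

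\item \textbf{A matching lower bound.}
No deterministic first-order method has a better worst-case order (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). For small $\varepsilon$ this raises the known lower bound by a factor $\zeta^{3/2}$. The hard function is explicit and real-analytic. Minimizing it amounts to solving a Euclidean linear system to a number of digits proportional to $\zeta$.

\item \textbf{The strongly convex complexity.}
For $L/m\ge C\zeta$ the optimal number of queries has order $\sqrt{\zeta L/m}+\sqrt{L/m}\,\log(mR^2/\varepsilon)$. RIAG-C with scheduled restarts attains it (Proposition~\ref{prop:strong} and Theorem~\ref{thm:lowerstrong}).
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and gives two geometric lemmas. Section~\ref{sec:alg} states and analyses the method. Section~\ref{sec:lower} constructs the worst-case instances, and Section~\ref{sec:concl} discusses what remains open.

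\section{Riemannian Geometry Preliminaries}\label{sec:prelim}

Throughout, $\M$ is a complete connected Riemannian manifold with distance $d$. We write $\log_x(y)$ for any shortest vector $\xi\in T_x\M$ with $\exp_x(\xi)=y$, and $s^+=\max\{s,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{definition}
A $C^1$ function $f:\M\to\R$ is \emph{$m$-strongly convex} if $t\mapsto f(\gamma(t))-\frac m2t^2$ is convex for every unit-speed geodesic $\gamma$. It is \emph{convex} if this holds with $m=0$. Its gradient is \emph{$L$-Lipschitz} on an open set $\Omega$ if
\[
\norm{\mathcal P_1^{-1}\grad f(\gamma(1))-\grad f(\gamma(0))}\le L\norm{\dot\gamma(0)}
\]
for every geodesic $\gamma:[0,1]\to\Omega$. Here $\mathcal P_t$ is parallel transport along $\gamma$ from time $0$ to time $t$. When no set is named, $\Omega=\M$.
\end{definition}

A convex function with $L$-Lipschitz gradient satisfies
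\begin{align}
f(y)&\ge f(x)+\inner{\grad f(x)}{\log_x(y)},\label{eq:convex}\\
f(\exp_x(\xi))&\le f(x)+\inner{\grad f(x)}{\xi}+\tfrac L2\norm\xi^2.\label{eq:descent}
\end{align}

\begin{definition}
A \emph{deterministic first-order method with $N$ queries} chooses $N+1$ points of $\M$ in turn. Each may depend in any way on the values and gradients of $f$ at the previous ones. The last point is the output.
\end{definition}

Curvature enters the upper bound only through the following inequality.

\begin{lemma}[Comparison inequality]\label{lem:comparison}
If the sectional curvature of $\M$ is at least $-\kappa^2$, then for all $x,z\in\M$ and $\xi\in T_x\M$,
\begin{equation}\label{eq:comparison}
d(\exp_x(\xi),z)^2\le d(x,z)^2-2\inner{\xi}{\log_x(z)}+\bigl(1+\kappa\,d(x,z)\bigr)\norm\xi^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Toponogov's hinge theorem \cite[Theorem~2.2]{ce}, the distance on the left is at most the corresponding distance in the plane of constant curvature $-\kappa^2$. Only the side from $x$ to $z$ needs to be minimizing, because the model curvature is nonpositive. In the model plane, \cite[Lemma~5]{zs} gives \eqref{eq:comparison} with the coefficient $s\coth s$, where $s=\kappa\,d(x,z)$. Finally, $s\coth s\le1+s$.
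\end{proof}

The second lemma says that a gradient step stays nearly tangent to the gradient field unless the gradient norm drops. It is a form of the Baillon--Haddad inequality along one geodesic.

\begin{lemma}\label{lem:step}
Let $f$ be convex with $L$-Lipschitz gradient, let $0<\alpha\le1/L$, and put $\gamma(t)=\exp_x(-t\alpha\grad f(x))$. Then $f\circ\gamma$ is nonincreasing on $[0,1]$, and for $t\in[0,1]$,
\[
\norm{\dot\gamma(t)+\alpha\grad f(\gamma(t))}^2\le\alpha^2\norm{\grad f(x)}^2-\alpha^2\norm{\grad f(\gamma(1))}^2 .
\]
\end{lemma}

\begin{proof}
For any geodesic $t\mapsto\exp_x(t\xi)$, let $\Gamma=\mathcal P_1^{-1}\grad f(\exp_x(\xi))-\grad f(x)$. We first show that
\begin{equation}\label{eq:coco}
\norm\Gamma^2\le L\inner\Gamma\xi .
\end{equation}
By Rademacher's theorem, $\Hess f$ exists outside a null set. Where it exists, it is self-adjoint with spectrum in $[0,L]$. For each $t$ the map $(x,\xi)\mapsto\exp_x(t\xi)$ is a submersion, so by Fubini's theorem almost every geodesic spends zero time in that null set. For such a geodesic, $\Gamma=H\xi$ with $H=\int_0^1\mathcal P_t^{-1}(\Hess f)\mathcal P_t\,dt$, and $0\preceq H\preceq LI$ gives \eqref{eq:coco}. The general case follows by continuity.

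Now put $V(t)=\alpha\mathcal P_t^{-1}\grad f(\gamma(t))$ and $J(t)=\inner{V(0)-V(t)}{V(0)}$. Then $\alpha(f\circ\gamma)'(t)=J(t)-\norm{V(0)}^2$, so $J$ is nondecreasing by convexity. The Lipschitz bound gives $J(t)\le\alpha Lt\norm{V(0)}^2$, so $f\circ\gamma$ is nonincreasing on $[0,1]$. Inequality \eqref{eq:coco} with $\xi=-tV(0)$ gives $\norm{V(t)-V(0)}^2\le J(t)$. Using this at time $t$ and at time $1$,
\[
\norm{V(t)-V(0)}^2\le J(1)\le2J(1)-\norm{V(1)-V(0)}^2=\norm{V(0)}^2-\norm{V(1)}^2 .
\]
Since $\dot\gamma(t)=-\mathcal P_tV(0)$, this is the claim.
\end{proof}

\section{The RIAG-C Algorithm}\label{sec:alg}

We minimize $f$ over $\M$, starting from a point $x_1$, under two assumptions.

\begin{assumption}[Curvature]\label{ass:curv}
The sectional curvature of $\M$ is at least $-\kappa^2$, where $\kappa\ge0$.
\end{assumption}

\begin{assumption}[Objective]\label{ass:obj}
The function $f$ is convex with $L$-Lipschitz gradient. It attains its minimum $f_*$ at a point $x^*$ with $d(x_1,x^*)\le R$, where $R>0$.
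\end{assumption}

\subsection{Algorithm Description}

\begin{algorithm}[H]
\caption{RIAG-C: Riemannian Inertial Adaptive Gradient with Cubic damping}\label{alg:main}
\KwParams{initial point $x_1$; budget $N\ge1$; bounds $L,R,\kappa$}
\KwInit{$x_0\leftarrow x_1$, \ $\zeta\leftarrow1+\kappa R$, \ $\tau\leftarrow R\big/\bigl(2\sqrt{\zeta(N+\zeta)}\bigr)$}
\For{$n=1,2,\dots,N$}{
$d_n\leftarrow-\log_{x_n}(x_{n-1})$\;
$\mu_n\leftarrow\tau^2/(\tau^2+\norm{d_n}^2)$\;
$w_n\leftarrow\exp_{x_n}(\mu_nd_n)$\;
choose $\alpha_n\in(0,1/(2L)]$, no larger than any earlier step-size\;
$x_{n+1}\leftarrow\exp_{w_n}(-\alpha_n\grad f(w_n))$\;
}
\KwOutput{$x_{N+1}$}
\end{algorithm}

\medskip
We denote the lengths of the last step, of the extrapolation and of the gradient step by
\[
v_n=d(x_n,x_{n-1}),\qquad u_n=\mu_nv_n,\qquad s_n=\alpha_n\norm{\grad f(w_n)} .
\]

\begin{remark}[Two properties of the coefficient]\leavevmode
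\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=3pt]
\item \textbf{Extrapolations are short.} However long the last step was,
\begin{equation}\label{eq:short}
u_n\le\frac\tau2\le\frac R{4\zeta},\qquad\text{so that}\qquad\kappa u_n\le\frac14 .
\end{equation}
\item \textbf{Friction pays for curvature.} Prolonging a step pushes the iterate away from $x^*$ by a second-order term proportional to $\mu_nv_n^2$. The coefficient is the solution of
\begin{equation}\label{eq:identity}
\mu_nv_n^2=\tau^2(1-\mu_n).
\end{equation}
That term is therefore a fixed multiple of the fraction of momentum discarded, and it cannot build up in the outward velocity.
\end{enumerate}
\end{remark}

\begin{remark}[The coefficient of RIAG-R]\label{rem:riagr}
Suppose that \eqref{eq:scheme} is run with $0\le\mu_n\le\mu<1$ and $\alpha_n\le1/(2L)$, with or without restart. On $\R$, let $f$ be the Huber function with second derivative $L$ near $0$ and maximal slope $g=(1-\mu)LR/(2N)$, and let $x_0=x_1=R$. Every step has length at most $g/(2L(1-\mu))=R/(4N)$. Hence $x_{N+1}\ge3R/4$, and $f(x_{N+1})-f_*\ge gR/2=(1-\mu)LR^2/(4N)$.
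\end{remark}

\subsection{Convergence Analysis}

For the analysis we let the iteration continue past $N$, with the same $\tau$ and with step-size $\alpha_N$. Put $\alpha_0=\alpha_1$ and
\[
e_n=\alpha_{n-1}\bigl(f(x_n)-f_*\bigr),\qquad E_n=e_n+\tfrac12v_n^2,\qquad\Delta_n=E_n-E_{n+1}.
\]

\begin{lemma}[Energy decrease]\label{lem:energy}
Under Assumptions~\ref{ass:curv}--\ref{ass:obj}, for every $n\ge1$,
\begin{equation}\label{eq:energy}
E_{n+1}\le e_n+\tfrac12u_n^2-\tfrac18s_n^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:dissipation}
s_n^2\le8\Delta_n,\qquad\tau^2(1-\mu_n)^2\le\Delta_n,\qquad E_n\le E_1=e_1\le R^2/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $I_n=\alpha_n\inner{\grad f(w_n)}{\log_{w_n}(x_n)}$. By \eqref{eq:descent} and \eqref{eq:convex},
\begin{equation}\label{eq:gradstep}
\alpha_n\bigl(f(x_{n+1})-f(w_n)\bigr)\le-\tfrac34s_n^2,\qquad\alpha_n\bigl(f(w_n)-f(x_n)\bigr)\le-I_n .
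\end{equation}
Apply \eqref{eq:comparison} at $w_n$ with $z=x_n$. Since $d(w_n,x_n)\le u_n$ and $\kappa u_n\le\frac14$,
\[
\tfrac12v_{n+1}^2\le\tfrac12u_n^2+I_n+\tfrac58s_n^2 .
\]
Adding the three inequalities and using $\alpha_n\le\alpha_{n-1}$ gives \eqref{eq:energy}. Thus $\Delta_n\ge\frac18s_n^2+\frac12(1-\mu_n^2)v_n^2$. By \eqref{eq:identity},
\[
\tfrac12(1-\mu_n^2)v_n^2\ge(1-\mu_n)\mu_nv_n^2=\tau^2(1-\mu_n)^2.
\]
Finally, $v_1=0$, and $f(x_1)-f_*\le LR^2/2$ by \eqref{eq:descent} at $x^*$.
\end{proof}

The first gradient steps may be much longer than $1/\kappa$, and \eqref{eq:comparison} is then too weak to keep the iterates near $x^*$. During this phase we use Lemma~\ref{lem:step} and treat the extrapolations as perturbations.

\begin{lemma}[Initial phase]\label{lem:initial}
Let Assumptions~\ref{ass:curv}--\ref{ass:obj} hold and put $n_0=\lfloor2R/\tau\rfloor+1$. For $1\le k\le n_0$,
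\[
d(x_k,x^*)\le116R,\qquad E_k\le7000R^2/k .
\]
\end{lemma}

\begin{proof}
Let $n=n_0-1$ and $u=\tau/2$, so that $u_k\le u$ and $nu\le R$. Put $\bar s_k=\alpha_k\norm{\grad f(x_{k+1})}$ and $\omega_k=(s_k^2-\bar s_k^2)^{1/2}$, which is real by Lemma~\ref{lem:step}. We bound each of the sums
\[
X=\sum_{k=1}^n\omega_k,\qquad Y=\sum_{k=1}^ne_{k+1},\qquad Z=\sum_{k=1}^nks_k^2
\]
in terms of another.

\emph{Step 1: $Y$ in terms of $X$.} Let $\gamma:[0,2n]\to\M$ be the broken geodesic that the algorithm follows through $x_1,w_1,x_2,\dots,w_n,x_{n+1}$, with unit time on each piece. The function $r(t)=d(\gamma(t),x^*)$ is Lipschitz. By \eqref{eq:comparison} with $\xi\to0$, we have $rr'\le-\inner{\dot\gamma}{\log_\gamma(x^*)}$ almost everywhere. On an extrapolation piece this gives $rr'\le ur$. On the $k$th gradient piece, Lemma~\ref{lem:step} and \eqref{eq:convex} give
\[
rr'\le\omega_kr-\alpha_k\bigl(f(\gamma)-f_*\bigr)\le\omega_kr-e_{k+1}.
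\]
Let $\beta(t)$ equal $u$ or $\omega_k$ on these pieces respectively, and let $\bar r(t)=R+\int_0^t\beta$. Then $r'\le\beta$ almost everywhere, so
\begin{equation}\label{eq:Y}
r\le\bar r\le2R+X,\qquad Y\le\tfrac12R^2+\int_0^{2n}\beta\bar r\,dt=\tfrac12\bar r(2n)^2\le\tfrac12(2R+X)^2 .
\end{equation}

\emph{Step 2: $Z$ in terms of $X$.} By \eqref{eq:energy},
\begin{equation}\label{eq:sumE}
\sum_{k=1}^{n+1}E_k\le2e_1+Y+\tfrac12nu^2\le R^2+Y .
\end{equation}
By \eqref{eq:dissipation}, $\sum_{j\ge k}s_j^2\le8E_k$. In particular $\sum_js_j^2\le2R^2$, and summing over $k\le n$ gives
\begin{equation}\label{eq:Z}
Z\le8R^2+8Y\le40R^2+8X^2 .
\end{equation}

\emph{Step 3: $X$ in terms of $Z$.} Let $K=240$, $a_0=0$ and $a_k=\min\{(k+K)^2,K\sqrt{kn}\}$ for $k\ge1$. Then $\sum_{k=1}^n1/a_k\le3/K$. Since $a_k/k^2$ is nonincreasing, $a_k-a_{k-1}\le2a_k/k\le4k+4K^2$. For $k\ge2$ the Lipschitz bound gives $s_k\le\bar s_{k-1}+u/2$, and hence $s_k^2-\bar s_{k-1}^2\le us_k$. Summation by parts and the Cauchy--Schwarz inequality yield
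\begin{align*}
\sum_{k=1}^na_k\omega_k^2
&\le\sum_{k=1}^n(a_k-a_{k-1})s_k^2+\sum_{k=2}^na_{k-1}(s_k^2-\bar s_{k-1}^2)\\
&\le4Z+8K^2R^2+Ku\sqrt n\sum_{k=1}^n\sqrt k\,s_k\\
&\le4Z+8K^2R^2+KR\sqrt Z\;\le\;5Z+9K^2R^2 .
\end{align*}
By the Cauchy--Schwarz inequality again and \eqref{eq:Z},
\[
X^2\le\frac3K\bigl(200R^2+40X^2+9K^2R^2\bigr)\le\tfrac12X^2+6483R^2 .
\]
Thus $X\le114R$. Now \eqref{eq:Y} gives the distance bound and $Y\le6728R^2$. Since $E_k$ is nonincreasing, \eqref{eq:sumE} gives $kE_k\le7000R^2$.
\end{proof}

After the initial phase we follow a smoothed distance to the minimizer and its increments:
\[
\rho(x)=\sqrt{R^2+d(x,x^*)^2},\qquad p_n=\rho(x_n)-\rho(x_{n-1}),\qquad\Lambda=\zeta/R .
\]
The function $\rho$ is $1$-Lipschitz, so $|p_n|\le v_n$.

\begin{lemma}[Outward velocity]\label{lem:radial}
Let Assumptions~\ref{ass:curv}--\ref{ass:obj} hold. If $D\ge2R$ and $\rho(w_n)\le D$, then
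\begin{equation}\label{eq:radial}
p_{n+1}\le\mu_np_n+2\Lambda\tau^2(1-\mu_n)+5\Lambda\Delta_n-E_n/D .
\end{equation}
\end{lemma}

\begin{proof}
We have $(1+\kappa\,d(x,x^*))/\rho(x)\le\Lambda$ for all $x$. So \eqref{eq:comparison} and the concavity of the square root give
\begin{equation}\label{eq:semiconcave}
\rho(\exp_x(\xi))\le\rho(x)-\frac{\inner\xi{\log_x(x^*)}}{\rho(x)}+\frac\Lambda2\norm\xi^2 .
\end{equation}
Apply this at $x_n$ with $\xi=\mu_nd_n$, and add $\mu_n$ times the same inequality with $\xi=-d_n$. The inner products cancel, leaving
\[
\rho(w_n)\le\rho(x_n)+\mu_np_n+\Lambda\mu_nv_n^2 .
\]
Next apply \eqref{eq:semiconcave} at $w_n$ to the gradient step. By \eqref{eq:convex} and \eqref{eq:dissipation},
\[
\rho(x_{n+1})\le\rho(w_n)-\frac{\alpha_n(f(w_n)-f_*)}D+4\Lambda\Delta_n .
\]
Since $\frac12v_{n+1}^2\le\frac12(u_n+s_n)^2\le\frac32u_n^2+\frac34s_n^2$, the first inequality in \eqref{eq:gradstep} gives
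\[
\alpha_n\bigl(f(w_n)-f_*\bigr)\ge e_{n+1}+\tfrac34s_n^2\ge E_n-\Delta_n-\tfrac32u_n^2 .
\]
Combine the last three displays, using $3/(2D)\le\Lambda$ and $u_n^2\le\mu_nv_n^2$. The result is
\[
p_{n+1}\le\mu_np_n+2\Lambda\mu_nv_n^2+5\Lambda\Delta_n-E_n/D,
\]
and \eqref{eq:identity} finishes the proof.
\end{proof}

\begin{theorem}[Accelerated rate]\label{thm:upper}
Under Assumptions~\ref{ass:curv}--\ref{ass:obj}, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:rate}
f(x_{N+1})-f_*\le\frac{CR^2}{\alpha_N}\min\Bigl\{\frac1N,\frac\zeta{N^2}\Bigr\}.
\end{equation}
In particular, with $\alpha_n=1/(2L)$ and $0<\varepsilon\le LR^2$, a budget $N=O(\sqrt{\zeta LR^2/\varepsilon})$ gives error at most $\varepsilon$.
\end{theorem}

\begin{proof}
It suffices to bound $E_{N+1}$ by $CR^2\min\{1/N,\zeta/N^2\}$. If $N\le10^6\zeta$, then $n_0>4\sqrt{\zeta N}\ge N/250$. Lemma~\ref{lem:initial} and the monotonicity of $E_n$ give $E_{N+1}\le CR^2/N$, which is enough in this range.

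Let $N>10^6\zeta$. We show that if the energy stayed large, then $\rho(x_n)$ would fall at an average rate $\sigma$ and become negative. Put
\[
D=3500R,\qquad\sigma=\frac{2D}N,\qquad\theta_n=\Bigl(\frac{\tau^2E_n}D\Bigr)^{1/3},\qquad q_n=(p_n+\sigma)^+ .
\]
The definition of $\tau$ gives
\begin{equation}\label{eq:params}
2\Lambda\tau^2\le\sigma,\qquad\Lambda\tau\le\frac1{2000},\qquad N-n_0+1\ge\frac N2 .
\end{equation}
If $\theta_{N+1}\le20\sigma$, then $E_{N+1}\le D(20\sigma)^3/\tau^2\le C\zeta R^2/N^2$, as required. Suppose therefore that $\theta_{N+1}>20\sigma$. The sequence $\theta_n$ is nonincreasing, and $E_{n_0}\le D\tau$ by Lemma~\ref{lem:initial}. Hence
\begin{equation}\label{eq:thetarange}
20\sigma<\theta_n\le\tau\qquad(n_0\le n\le N+1).
\end{equation}

\emph{Step 1: a recursion for $q_n$.} Let $n_0\le n\le N$ and assume $\rho(w_n)\le D$. By \eqref{eq:radial} and \eqref{eq:params},
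\[
p_{n+1}+\sigma\le\mu_nq_n+2\sigma(1-\mu_n)+5\Lambda\Delta_n-\theta_n^3/\tau^2 .
\]
By \eqref{eq:dissipation} and Young's inequality,
\[
2\sigma(1-\mu_n)\le\frac{2\sigma\sqrt{\Delta_n}}\tau\le\frac{\theta_n^3}{2\tau^2}+\frac{2\sigma^2\Delta_n}{\theta_n^3}.
\]
Therefore $q_{n+1}\le\tilde q_n+\delta_n$, where
\[
\tilde q_n=\Bigl(\mu_nq_n-\frac{\theta_n^3}{2\tau^2}\Bigr)^+\le q_n,\qquad\delta_n=\Bigl(5\Lambda+\frac{2\sigma^2}{\theta_n^3}\Bigr)\Delta_n .
\]

\emph{Step 2: a potential.} Put $P_n=16\tau^2/(q_n+\theta_n)$. We claim that
\begin{equation}\label{eq:claim}
\frac{16\tau^2}{\tilde q_n+\theta_n}-P_n\ge\tilde q_n .
\end{equation}
This is clear if $\tilde q_n=0$. Otherwise \eqref{eq:identity} gives $\tau^2(q_n-\tilde q_n)=\mu_nv_n^2q_n+\frac12\theta_n^3\ge v_n^2\tilde q_n+\frac12\theta_n^3$. The left side of \eqref{eq:claim} is then at least
\[
\frac{16v_n^2\tilde q_n+8\theta_n^3}{(q_n+\theta_n)^2}.
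\]
If $q_n\ge\theta_n$, then $v_n\ge q_n-\sigma\ge q_n/2$, and this fraction is at least $\tilde q_n$. If $q_n<\theta_n$, it is at least $2\theta_n\ge\tilde q_n$. This proves \eqref{eq:claim}. Moreover,
\[
P_{n+1}\ge\frac{16\tau^2}{\tilde q_n+\delta_n+\theta_n}\ge\frac{16\tau^2}{\tilde q_n+\theta_n}-\frac{16\tau^2\delta_n}{\theta_n^2}.
\]
Together with \eqref{eq:claim} and $\theta_n\le\tau$, this gives
\begin{equation}\label{eq:potential}
q_{n+1}\le P_{n+1}-P_n+17\tau^2\delta_n/\theta_n^2 .
\end{equation}

\emph{Step 3: summation.} Let $n_0\le n\le N$ and assume $\rho(w_k)\le D$ for $n_0\le k\le n$. We have $\tau^2\Delta_k=D(\theta_k^3-\theta_{k+1}^3)\le3D\theta_k^2(\theta_k-\theta_{k+1})$. By \eqref{eq:params} and \eqref{eq:thetarange},
\[
\sum_{k=n_0}^n\frac{\tau^2\delta_k}{\theta_k^2}\le3D\int_{20\sigma}^\tau\Bigl(5\Lambda+\frac{2\sigma^2}{\theta^3}\Bigr)d\theta\le3D\Bigl(\frac1{400}+\frac1{400}\Bigr).
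\]
Also $P_{n+1}\le\tau^2/\sigma\le1/(2\Lambda)\le R$. Summing \eqref{eq:potential} therefore gives $\sum_{k=n_0}^nq_{k+1}\le R+\frac{51}{200}D\le D/2$. Since $p_{k+1}\le q_{k+1}-\sigma$ and $\rho(x_{n_0})\le117R$,
\begin{equation}\label{eq:drift}
\rho(x_{n+1})\le117R+D/2-(n-n_0+1)\sigma .
\end{equation}
In particular $\rho(w_{n+1})\le\rho(x_{n+1})+R\le D$. As $\rho(w_{n_0})\le118R\le D$, induction shows that \eqref{eq:drift} holds for all $n_0\le n\le N$. At $n=N$ it gives $\rho(x_{N+1})\le117R-D/2<0$, a contradiction.
\end{proof}

\begin{remark}[AdaGrad step-sizes]
The step-size of \cite{jna} is $\alpha_n=\eta/(\sqrt{G_n}+\varepsilon_0)$ with $G_n=\sum_{k\le n}\norm{\grad f(w_k)}^2$. It is admissible when $\eta/\varepsilon_0\le1/(2L)$. By \eqref{eq:dissipation}, $\alpha_N^2G_N\le\sum_ks_k^2\le2R^2$, so $\alpha_N\varepsilon_0\ge\eta-\sqrt2R$. With $\eta=3R$ and $\varepsilon_0=6LR$ we get $\alpha_N\ge1/(4L)$, and \eqref{eq:rate} has the same order as for the constant step-size.
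\end{remark}

On hyperbolic space a strongly convex function cannot have a globally Lipschitz gradient \cite{cb23}, so smoothness must be localized. For $0<m\le L$, let $\mathcal S(m,L,R)$ be the class of $m$-strongly convex functions whose minimizer is within distance $R$ of $x_1$ and whose gradient is $L$-Lipschitz on
\[
\Omega=\bigl\{x:\ d\bigl(x,\{f\le f(x_1)\}\bigr)<R\bigr\}.
\]

\begin{proposition}[Linear convergence with scheduled restarts]\label{prop:strong}
Let Assumption~\ref{ass:curv} hold, let $f\in\mathcal S(m,L,R)$, and let $0<\varepsilon\le mR^2/2$. Successive runs of Algorithm~\ref{alg:main} with step-size $1/(2L)$ reach error $\varepsilon$ within
\[
C\sqrt{L/m}\,\bigl(\sqrt\zeta+\log(mR^2/\varepsilon)\bigr)
\]
gradient evaluations.
\end{proposition}

\begin{proof}
We first check that Theorem~\ref{thm:upper} applies. A minimizing geodesic from $x^*$ to $x_1$ lies in $\{f\le f(x_1)\}$, so $f(x_1)-f_*\le LR^2/2$. At any point of this sublevel set, apply \eqref{eq:descent} to steps along $-\grad f$ whose length tends to $R$. This gives $\norm{\grad f}\le LR$ there.

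Hence, if $f(x_n)\le f(x_1)$, then $u_n\le R/4$ and $s_n\le5R/8$, so both geodesic pieces of iteration $n$ lie in $\Omega$. Lemma~\ref{lem:energy} then holds at step $n$ and gives $f(x_{n+1})\le f(x_1)$. By induction all pieces lie in the open set $\Omega$. The proofs above use smoothness only near these pieces.

Put $R_j=2^{-j}R$ and $\zeta_j=1+\kappa R_j$. Run $j=0,1,\dots$ starts from the previous output, with radius $R_j$ and budget $N_j=\lceil C\sqrt{\zeta_jL/m}\,\rceil$. Its set $\Omega$ is contained in the original one. For $C$ large, Theorem~\ref{thm:upper} bounds its final error by $mR_j^2/8$. By strong convexity its output is then within $R_{j+1}$ of $x^*$. After $J=\lceil\log_4(mR^2/\varepsilon)\rceil$ runs the error is at most $\varepsilon$, and $\sum_{j<J}\sqrt{\zeta_j}\le J+4\sqrt\zeta$.
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}

We now show that the bounds of Section~\ref{sec:alg} cannot be improved. In the half-space model of hyperbolic space, horizontal distances are magnified by $e^t$ at depth $t$. To approach a point at depth $r$, a method must therefore find its horizontal position to accuracy about $e^{-r}$.

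We hide this position as the minimizer of a Euclidean quadratic with condition number $1/\lambda$, so that finding it costs about $r/\sqrt\lambda$ queries. A slope of order $\lambda$ towards depth $r$ makes failure cost about $\lambda r$ in function value. The slope is not convex by itself, and the main point is that the quadratic compensates for it everywhere.

\subsection{Euclidean space: a quadratic chain}

The following lemma is classical \cite{ny,nesterov}. We give the proof because we need a version in which the minimum value is known to the method. We write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lem:chain}
Let $N\ge1$, $\nu=4N+2$, $h\ge1$, $\ell>0$ and $\lambda=\tanh^2(h/(2\nu))$. For every deterministic first-order method on $\R^\nu$ with $N$ queries there is a quadratic
\begin{equation}\label{eq:Q}
Q(y)=\inner{y-y^*}{A(y-y^*)},\qquad\lambda I\preceq A\preceq I,\qquad|y^*|\le\ell,
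\end{equation}
on which all $N+1$ points $y_k$ of the method satisfy $|y_k-y^*|\ge\ell e^{-3h/4}$.
\end{lemma}

\begin{proof}
Let $\varrho=e^{-h/\nu}$ and $\ell'=\ell\sqrt{1-\varrho^2}$. For an orthonormal basis $b_1,\dots,b_\nu$, put
\[
Q(y)=\frac1{(1+\varrho)^2}\Bigl[\bigl(\inner{b_1}y-\ell'\bigr)^2+\sum_{j=2}^\nu\bigl(\inner{b_j}y-\varrho\inner{b_{j-1}}y\bigr)^2\Bigr].
\]
Then $Q(y)=|B(y-y^*)|^2$, where $y^*=\ell'\sum_j\varrho^{j-1}b_j$, $B=(I-\varrho S)/(1+\varrho)$, and $S$ is the shift in this basis. The singular values of $B$ lie between $(1-\varrho)/(1+\varrho)=\sqrt\lambda$ and $1$. So \eqref{eq:Q} holds with $A=B^\top B$.

If $y$ lies in the span of $b_1,\dots,b_{2k-1}$, then $Q(y)$ and $\nabla Q(y)$ are determined by $y$ and $b_1,\dots,b_{2k}$. We may therefore choose the basis while the method runs. Given $y_k$, choose $b_{2k-1}$ so that $y_k$ lies in the span of $b_1,\dots,b_{2k-1}$, and choose any further orthonormal vector $b_{2k}$. Complete the basis at the end. All answers agree with the final $Q$, and every $y_k$ lies in the span of $b_1,\dots,b_{2N+1}$. Hence
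\[
|y_k-y^*|^2\ge\ell'^2\sum_{j=2N+2}^\nu\varrho^{2(j-1)}=\ell^2e^{-h}(1-e^{-h})\ge\ell^2e^{-3h/2}.\qedhere
\]
\end{proof}

\subsection{Hyperbolic space: convex minimization}

\noindent\textbf{Problem setting.} We realize the hyperbolic space $\Hy^{\nu+1}$ of curvature $-1$ as $\R\times\R^\nu$ with the metric $dt^2+e^{2t}|dy|^2$. This is the half-space model with height $e^{-t}$. The starting point is $o=(0,0)$. Given $r\ge0$ and a quadratic \eqref{eq:Q} with $0<\lambda\le1$, define
\begin{equation}\label{eq:F}
F(t,y)=\frac12\log\bigl(1+e^{2t}Q(y)\bigr)+\frac\lambda4\log\cosh(t-r).
\end{equation}
This function is nonnegative and vanishes only at $(r,y^*)$. Moving first horizontally and then vertically shows that
\begin{equation}\label{eq:dist}
d\bigl(o,(r,y^*)\bigr)\le\ell+r .
\end{equation}

\begin{lemma}[Lifting]\label{lem:lift}
At every point $(t,y)$, the eigenvalues of $\Hess F$ lie in $[\frac\lambda4\sech^2(t-r),\,2]$, and
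\begin{equation}\label{eq:gap}
F(t,y)\ge\frac\lambda8\log\bigl(1+e^{2r}|y-y^*|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Along a unit-speed geodesic, put $a=\dot t$, $\xi=e^t\dot y$ and $z=e^t(y-y^*)$. Then $a^2+|\xi|^2=1$, and the geodesic equations read $\dot a=|\xi|^2$ and $\dot\xi=-a\xi$. It follows that
\[
\dot z=az+\xi,\qquad\ddot z=z .
\]
Let $|\cdot|_A$ be the norm defined by $A$, and put $s=|z|_A$. The first term of \eqref{eq:F} is $\phi=\frac12\log(1+s^2)$.

Fix a time. In the inner product defined by $A$, let $\xi_1$ be the signed component of $\xi$ along $z$, with $\xi_1=0$ if $z=0$, and let $\xi_2$ be the norm of the remaining part. Since $A\preceq I$, we may write $|\xi|^2=\xi_1^2+\xi_2^2+\xi_3^2$ with $\xi_3$ real. Put $U=as+\xi_1$ and $W=a-s\xi_1$. Then
\[
U^2+W^2=(1+s^2)(a^2+\xi_1^2),\qquad U-sW=(1+s^2)\xi_1 .
\]
We have $|\dot z|_A^2=U^2+\xi_2^2$, $\inner z{A\dot z}=sU$ and $\inner z{A\ddot z}=s^2(a^2+|\xi|^2)$. Therefore
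\begin{align*}
\ddot\phi&=\frac{U^2+\xi_2^2+s^2(a^2+\xi_1^2+\xi_2^2+\xi_3^2)}{1+s^2}-\frac{2s^2U^2}{(1+s^2)^2}\\
&=\frac{U^2+s^2W^2}{(1+s^2)^2}+\xi_2^2+\frac{s^2}{1+s^2}\,\xi_3^2 .
\end{align*}
Since $\frac12(U-sW)^2\le U^2+s^2W^2\le(1+s^2)(U^2+W^2)$, the first fraction in the last line lies between $\frac12\xi_1^2$ and $a^2+\xi_1^2$. Hence
\[
\tfrac\lambda2|\xi|^2\le\tfrac12|\xi|_A^2\le\ddot\phi\le1 .
\]
The second derivative of $\log\cosh(t-r)$ along the geodesic is $a^2\sech^2(t-r)+|\xi|^2\tanh(t-r)$. Adding $\lambda/4$ times this gives
\[
\tfrac\lambda4\bigl(a^2\sech^2(t-r)+|\xi|^2\bigr)\le\ddot F\le1+\tfrac\lambda4,
\]
which proves the bounds on the Hessian.

For \eqref{eq:gap}, put $T=e^{t-r}$ and $\delta=e^r|y-y^*|$. Then $e^{2t}Q(y)\ge\lambda\delta^2T^2$, and $\log(1+\lambda x)\ge\lambda\log(1+x)$ for $x\ge0$. So
\[
F\ge\frac\lambda4\log\Bigl[(1+\delta^2T^2)\,\frac{T+T^{-1}}2\Bigr]\ge\frac\lambda4\log\frac{(1+\delta^2)T+T^{-1}}2\ge\frac\lambda8\log(1+\delta^2).\qedhere
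\]
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa,L,R>0$ and $N\ge1$. Let $\M$ be the hyperbolic space of curvature $-\kappa^2$ and dimension $4N+3$, and let $x_1\in\M$. For every deterministic first-order method with $N$ queries there is a real-analytic function $f$ satisfying Assumption~\ref{ass:obj} such that every point $x$ chosen by the method has
\[
f(x)-f_*\ge cLR^2\min\Bigl\{\frac1\zeta,\frac\zeta{N^2}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Rescaling the metric changes neither $\zeta$ nor $LR^2$, so we may take $\kappa=1$ and $x_1=o$. Once $r$ and $\lambda$ are fixed, the value and the gradient of $F$ at $(t,y)$ are determined by $t$, $Q(y)$ and $\nabla Q(y)$. A method for $F$ therefore induces a method for $Q$, whose points are the $y$-coordinates of the original ones. Choose $Q$ by Lemma~\ref{lem:chain}. By \eqref{eq:gap}, every point $x$ of the method satisfies
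\begin{equation}\label{eq:master}
F(x)\ge\frac\lambda8\log\bigl(1+\ell^2e^{2r-3h/2}\bigr),\qquad\lambda=\tanh^2\frac h{8N+4}\ge c\min\Bigl\{1,\frac{h^2}{N^2}\Bigr\}.
\end{equation}

If $R\ge2$, take $\ell=1$ and $r=h=R-1\ge\zeta/3$. Then $F(x)\ge\lambda r/16\ge c\,\zeta\min\{1,\zeta^2/N^2\}$. If $R<2$, take $\ell=R$, $r=0$ and $h=1$. Then $\zeta<3$ and $F(x)\ge cR^2/N^2$. In both cases $\ell+r=R$, and since $R\le\zeta$,
\begin{equation}\label{eq:c0}
F(x)\ge c_0R^2\min\{1/\zeta,\ \zeta/N^2\}
\end{equation}
with an absolute constant $c_0>0$. By Lemma~\ref{lem:lift} and \eqref{eq:dist}, the function $f=\frac L2F$ satisfies Assumption~\ref{ass:obj} with $f_*=0$.
\end{proof}

\begin{corollary}[Optimality of RIAG-C]\label{cor:minimax}
Fix $\kappa,L,R>0$ and $N\ge1$. Over all manifolds and functions satisfying Assumptions~\ref{ass:curv}--\ref{ass:obj}, the smallest worst-case error of a deterministic first-order method with $N$ queries is, up to absolute constant factors,
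\[
LR^2\min\{1/N,\ \zeta/N^2\}.
\]
Algorithm~\ref{alg:main} with $\alpha_n=1/(2L)$ attains it.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $\kappa'=\min\{\kappa,N/R\}$. Then $\zeta'=\min\{\zeta,N+1\}\le2N$, so
\[
\min\Bigl\{\frac1{\zeta'},\frac{\zeta'}{N^2}\Bigr\}\ge\frac{\zeta'}{4N^2}\ge\frac14\min\Bigl\{\frac1N,\frac\zeta{N^2}\Bigr\}.\qedhere
\]
\end{proof}

In particular, no guarantee of order $o(LR^2/N)$ can hold independently of the curvature.

\subsection{Hyperbolic space: strongly convex minimization}

\noindent\textbf{Problem setting.} We add to $F$ a multiple of one of the functions
\[
\psi_1=\tfrac12\,d(\cdot,o)^2,\qquad\psi_2=\tfrac12\bigl((d(\cdot,o)-1)^+\bigr)^2 .
\]
Neither depends on $Q$, so neither gives a method any information. At distance $s$ from $o$, the eigenvalues of $\Hess\psi_1$ are $1$ and $s\coth s$. Those of $\Hess\psi_2$ are $0$ for $s<1$, and are $1$ and $(s-1)\coth s$ for $s>1$. All of them lie in $[0,1+s]$.

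\begin{theorem}[Strongly convex lower bound]\label{thm:lowerstrong}
There are absolute constants $c,C>0$ with the following property. Let $\M$ be as in Theorem~\ref{thm:lower}, let $L/m\ge C\zeta$, and let $0<\varepsilon\le mR^2/2$. If a deterministic first-order method with $N$ queries has error at most $\varepsilon$ on every $f\in\mathcal S(m,L,R)$, then
\[
N\ge c\sqrt{L/m}\,\bigl(\sqrt\zeta+\log(mR^2/\varepsilon)\bigr).
\]
\end{theorem}

\begin{proof}
Rescale the metric and the function so that $\kappa=1$, $x_1=o$ and $L=4$. For $C$ large we have $m\zeta<\min\{c_0,1/240\}$.

We use functions $f=F+m\psi_i$ with $\ell+r\le R$, and first check their smoothness. We have $f(o)\le\frac12\log(1+\ell^2)+r/4\le R/2$. So the set $\{f\le f(o)\}$ lies within distance $1+\sqrt{R/m}$ of $o$. On $\Omega$, the gradient of $f$ is therefore Lipschitz with constant
\[
2+m\bigl(2+R+\sqrt{R/m}\bigr)\le2+2m\zeta+\sqrt{m\zeta}\le4 .
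\]

\emph{The curvature term.} Take $f=F+m\psi_1$, with $\ell,r,h$ as in the proof of Theorem~\ref{thm:lower}. This function is $m$-strongly convex, and $f_*\le f(r,y^*)\le mR^2/2$. Since $f\ge m\psi_1$, its minimizer is within distance $R$ of $o$. Thus $f\in\mathcal S(m,4,R)$. By \eqref{eq:c0}, for a suitable $Q$ the output $x$ satisfies
\[
c_0R^2\min\{1/\zeta,\ \zeta/N^2\}\le f(x)\le f_*+\varepsilon\le mR^2 .
\]
As $m<c_0/\zeta$, this forces
\begin{equation}\label{eq:first}
N\sqrt m\ge\sqrt{c_0\zeta}.
\end{equation}

\emph{The logarithmic term.} Take $f=F+m\psi_2$ with $r=0$, $\ell=\min\{R,1\}\ge R/\zeta$ and
\[
h=\max\bigl\{1,\ (8N+4)\artanh\sqrt{60m}\bigr\}\le1+CN\sqrt m .
\]
Then $\lambda\ge60m$. Within distance $2$ of $o$ we have $|t|\le2$, so the eigenvalues of $\Hess F$ are at least $15m\sech^2(2)\ge m$. Outside that ball, those of $\Hess\psi_2$ are at least $1$. Both summands are convex, so $f$ is $m$-strongly convex. Its minimizer is $(0,y^*)$ and $f_*=0$, so $f\in\mathcal S(m,4,R)$. By \eqref{eq:master}, for a suitable $Q$,
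\[
\varepsilon\ge\frac\lambda8\log\bigl(1+\ell^2e^{-3h/2}\bigr)\ge m\ell^2e^{-3h/2}\ge mR^2\zeta^{-2}e^{-3h/2}.
\]
Hence $\log(mR^2/\varepsilon)\le2\log\zeta+\frac32h$. By \eqref{eq:first}, both this quantity and $\sqrt\zeta$ are at most $CN\sqrt m$.
\end{proof}

The strongly convex class of \cite{cb23} requires smoothness only on the ball of radius $R$ about $x_1$. It contains $\mathcal S(m,L,R)$, so Theorem~\ref{thm:lowerstrong} applies to it as well. Proposition~\ref{prop:strong} is proved only for $\mathcal S(m,L,R)$.

\subsection{Summary across problem classes}

Table~\ref{tab:summary} compares the resulting query complexities with the bounds collected in \cite{cb23}.

\begin{table}[h]
\centering\small
\caption{Deterministic query complexity on hyperbolic spaces of curvature $-\kappa^2$ and unrestricted dimension. The earlier upper bounds shown assume that the iterates stay in a prescribed ball. The upper bounds in the last row hold on every complete manifold of curvature at least $-\kappa^2$.}
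\label{tab:summary}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
& Convex, $\varepsilon\le cLR^2/\zeta$ & Strongly convex, $L/m\ge C\zeta$\\
\midrule
Earlier lower bound & $\tilde\Omega\bigl(\zeta+\zeta^{-1}\sqrt{LR^2/\varepsilon}\bigr)$ & $\tilde\Omega\bigl(\zeta+\sqrt{L/m}\bigr)$\\[3pt]
Earlier upper bound & $\tilde O\bigl(\sqrt{\zeta LR^2/\varepsilon}\bigr)$ & $O\bigl(\sqrt{\zeta L/m}\,\log(LR^2/\varepsilon)\bigr)$\\[3pt]
This paper & $\Theta\bigl(\sqrt{\zeta LR^2/\varepsilon}\bigr)$ & $\Theta\bigl(\sqrt{\zeta L/m}+\sqrt{L/m}\,\log(mR^2/\varepsilon)\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

An inertial coefficient that depends only on the length of the last step suffices for optimal smooth convex minimization on manifolds with curvature bounded below. The coefficient $\tau^2/(\tau^2+d(x_n,x_{n-1})^2)$ makes the distortion caused by curvature proportional to the momentum discarded. The resulting factor $\sqrt\zeta$ in the complexity is unavoidable, because travelling far in hyperbolic space can be as hard as solving a Euclidean linear system to high precision.

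These results concern orders of magnitude. The absolute constant produced by the proof of Theorem~\ref{thm:upper} is very large, and we make no claim about practical performance. The length $\tau$ depends on $R$, $\kappa$ and the budget $N$. The lower bounds cover deterministic methods, in a dimension proportional to $N$.

\medskip
\noindent\textbf{Future research.} We have not treated the nonsmooth cases of the conjecture in \cite{cb23}, randomized methods, or lower bounds on the cone of positive-definite matrices. The lifting \eqref{eq:F} is a natural starting point for each. It would also be useful to attain the optimal rate without knowing $R$ and $\kappa$.

\begin{thebibliography}{99}\small

\bibitem{as} K.~Ahn and S.~Sra. From Nesterov's estimate sequence to Riemannian acceleration. \emph{COLT}, 2020.

\bibitem{aobl} F.~Alimisis, A.~Orvieto, G.~B\'ecigneul and A.~Lucchi. A continuous-time perspective for modeling acceleration in Riemannian optimization. \emph{AISTATS}, 2020.

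\bibitem{aa} F.~Alvarez and H.~Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.} 9, 2001.

\bibitem{abc} H.~Attouch, R.~I.~Bo\c t and E.~R.~Csetnek. Fast optimization via inertial dynamics with closed-loop damping. \emph{J. Eur. Math. Soc.} 25, 2023. arXiv:2008.02261.

\bibitem{bt} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.

\bibitem{ce} J.~Cheeger and D.~G.~Ebin. \emph{Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem{cb22} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. \emph{COLT}, 2022.

\bibitem{cb23} C.~Criscitiello and N.~Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. \emph{COLT}, 2023. arXiv:2306.02959.

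\bibitem{hm} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. \emph{NeurIPS}, 2021.

\bibitem{jna} L.~O.~Jolaoso, P.~V.~Ndlovu and M.~Aphane. A Riemannian inertial adaptive gradient method with momentum restart. arXiv:2609.32997, 2026.

\bibitem{kls} A.~Karoni, B.~Leimkuhler and G.~Stoltz. Friction-adaptive descent: A family of dynamics-based optimization methods. \emph{J. Comput. Dyn.} 10, 2023.

\bibitem{ky} J.~Kim and I.~Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. \emph{ICML}, 2022.

\bibitem{mp} D.~Mart\'inez-Rubio and S.~Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. \emph{COLT}, 2023.

\bibitem{mrcp} D.~Mart\'inez-Rubio, C.~Roux, C.~Criscitiello and S.~Pokutta. Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186, 2023.

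\bibitem{mrp} D.~Mart\'inez-Rubio, C.~Roux and S.~Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. \emph{ICML}, 2024. arXiv:2403.10429.

\bibitem{ny} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{zs} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. \emph{COLT}, 2016.

\bibitem{zhou} D.~Zhou. Region-preserving accelerated gradient methods for geodesically convex optimization. arXiv:2610.41331, 2026.

\end{thebibliography}

\end{document}
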